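# Submodel Enumeration for Universal CTL Is Quadratic When Existence Is Easy, and No Better under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The submodels of a Kripke structure that satisfy a CTL specification are the ways of repairing the structure by deletions. The known hardness results for enumerating them all come from the hardness of finding one. We ask what enumeration costs when finding one is easy. For every class of universal CTL formulas whose existence problem is in P, we give a polynomial-space algorithm whose $k$th delay is linear in $k$, up to a factor polynomial in the input. Its total time is thus quadratic in the number of solutions. Under the Strong Exponential Time Hypothesis this exponent is optimal, already for one fixed formula with the operators AX and AG. With a single occurrence of EX, easy existence does not even give output-polynomial time, unless P = NP. On reducible Kripke structures, by contrast, every fixed universal formula admits polynomial delay.

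## 1 Introduction

When a system fails its temporal specification, one can try to repair it by removing states and transitions. There are usually many such repairs, and a designer may want to compare them. Fröhlich and Meier [9] therefore studied the enumeration of all submodels of a Kripke structure that satisfy a given formula of Computation Tree Logic (CTL). They showed that, with all Boolean connectors available, the problem is DelNP-complete for every non-empty set of CTL operators.

Each of their lower bounds shows that it is NP-hard to decide whether a satisfying submodel exists. Each of their two upper bounds rests on deciding whether one still exists after some deletions. This suggests the following question.

> Suppose that, for the specifications of interest, the existence of a satisfying submodel can be decided in polynomial time. How fast can all satisfying submodels be enumerated?

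We answer it for universal CTL, the fragment that speaks about all executions of a system. Here every satisfying submodel is a union of satisfying *lassos*, that is, of deterministic submodels. Not every such union is satisfying, however.

**Example 1.** A service starts in a world $r$, moves to one of three modes $u,v,w$, and stays there forever. Mode $u$ is labelled *Local*, mode $v$ is labelled *Remote*, and mode $w$ has both labels. Consider the specification $\mathsf{AX}\,\mathsf{AG}\,\mathit{Local}\lor \mathsf{AX}\,\mathsf{AG}\,\mathit{Remote}$. Keeping any single mode gives a satisfying lasso. The pairs $\{u,w\}$ and $\{v,w\}$ also give satisfying submodels, but $\{u,v\}$ does not.

An enumeration algorithm thus has to find out which lassos are compatible. We show that comparing every solution with every lasso is enough, and that under the Strong Exponential Time Hypothesis (SETH) nothing substantially faster works in general.

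**Contributions.** Let $n$ be the input size and $N$ the number of solutions.

1. For every class of universal formulas whose existence problem is in P, the satisfying submodels can be enumerated in polynomial space with $k$th delay $(k+1)\cdot\mathrm{poly}(n)$. The total time is $(N+1)^2\cdot\mathrm{poly}(n)$. In particular, for universal formulas every output-polynomial algorithm can be replaced by a quadratic one (Theorem 8, Corollary 9).
2. There is a fixed universal formula whose existence problem is in P and which, under SETH, cannot be enumerated in total time $(N+1)^{2-\varepsilon}\cdot\mathrm{poly}(n)$ for any $\varepsilon>0$. In particular, under SETH it has no polynomial-delay algorithm (Theorem 15).
3. There is a fixed formula with a single existential operator whose existence problem is in P, but which has no output-polynomial algorithm unless P = NP (Theorem 16).
4. On reducible models, the satisfying submodels of every universal formula $\varphi$ can be enumerated with delay $2^{O(|\varphi|)}\cdot\mathrm{poly}(n)$. The dependence on $\varphi$ is optimal under the Exponential Time Hypothesis (Theorem 21).

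**Related works.** The existence problem is known as model repair and is NP-complete for CTL [1]. Submodel enumeration was introduced for modal logic in [8] and for CTL in [9].

The closest analogue of our question concerns simple paths whose labels form a word of a fixed regular language [16]. Bagan et al. [3] determined when their existence can be decided in polynomial time. Martens and Trautner [14] showed that polynomial delay follows in all these cases. We list lassos in the same manner, but our second result shows that their conclusion fails for submodels under SETH.

Capelli and Strozecki [4] conditionally separated incremental polynomial time from polynomial delay, using padded satisfiability problems. Recently, Mary [15] obtained the separation under SETH for minimal transversals of hypergraphs of bounded dimension, with the exponent determined up to a constant factor. In our setting the upper and lower exponents coincide.

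We borrow several standard techniques. Our search tree combines backtracking [17] with reverse search [2]. The lower bound splits the variables of a CNF into two halves, following Williams [18]. It encodes constraints by crossing paths, as is usual in hardness proofs for disjoint paths [7].

**Organisation.** Section 2 fixes the notation. Section 3 proves the matching bounds and treats existential operators. Section 4 deals with reducible models, and Section 5 lists open questions.

## 2 Preliminaries

**Universal CTL.** A *model* is a tuple $\mathcal M=(W,R,\eta,r)$. Here $W$ is a finite set of worlds, $R\subseteq W\times W$ is a total relation whose elements we call edges, $\eta$ labels worlds with sets of propositions, and $r$ is the root. We discard worlds that are unreachable from $r$. *Walks* are finite and *paths* are infinite.

The *universal* formulas are given by

$$\varphi ::= \top\mid\bot\mid p\mid\lnot p\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\mathsf{AX}\,\varphi\mid\varphi\,\mathsf{AU}\,\varphi\mid\varphi\,\mathsf{AR}\,\varphi ,$$

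with the usual semantics, as in [9]. We write $\mathsf{AF}\,\varphi$ for $\top\,\mathsf{AU}\,\varphi$, $\mathsf{AG}\,\varphi$ for $\bot\,\mathsf{AR}\,\varphi$, and $p\to\varphi$ for $\lnot p\lor\varphi$. The size $|\varphi|$ is the number of nodes of the syntax tree. A model satisfies a formula if its root does. This can be checked in polynomial time [5].

**Submodels.** We use the connected submodels of [9] and identify them with their edge sets. For $S\subseteq R$, let $W(S)$ consist of $r$ and the endpoints of the edges in $S$. In particular, $W(\emptyset)=\{r\}$.

**Definition 2.** A set $S\subseteq R$ is a *submodel* if every world of $W(S)$ is reachable from $r$ in $S$ and has a successor in $S$. It is a *lasso* if every world of $W(S)$ has exactly one successor in $S$. A *solution* of $(\mathcal M,\varphi)$ is a submodel that satisfies $\varphi$.

The following is well known [10]. It follows by induction on the formula, since every path of $S$ is a path of $T$.

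**Observation 3.** *Let $\varphi$ be universal and let $S\subseteq T$ be submodels. If $T$ satisfies $\varphi$, then so does $S$.*

Every submodel contains a lasso: keep one outgoing edge per world and take the reachable part. Hence a universal formula has a solution if and only if it has a satisfying lasso.

For a class $\Phi$ of formulas we study two problems. We omit the braces when $\Phi$ is a singleton.

| Problem: | ∃Submodel$(\Phi)$ |
|---|---|
| **Input:** | A model $\mathcal M$ and a formula $\varphi\in\Phi$ |
| **Question:** | Does $(\mathcal M,\varphi)$ have a solution? |

| Problem: | E-Submodels$(\Phi)$ |
|---|---|
| **Input:** | A model $\mathcal M$ and a formula $\varphi\in\Phi$ |
| **Task:** | Output every solution of $(\mathcal M,\varphi)$ exactly once |

**Enumeration complexity.** Algorithms run on deterministic random access machines. Throughout, $n$ is the input size, $N$ the number of solutions, and $L$ the number of satisfying lassos. The *$k$th delay*, for $0\le k\le N$, is the time between outputs $k$ and $k+1$, where the start and the termination count as outputs $0$ and $N+1$. A problem is in DelP if all delays can be bounded by $\mathrm{poly}(n)$. An algorithm is *output-polynomial* if its total time is polynomial in $n$ and $N$.

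**Hypotheses.** SETH states that for every $\varepsilon>0$ there is a $d$ such that satisfiability of $d$-CNFs with $\nu$ variables cannot be decided in time $2^{(1-\varepsilon)\nu}\mathrm{poly}(\nu)$ [12]. The Exponential Time Hypothesis (ETH) states that 3-SAT cannot be decided in time $2^{o(\nu)}$. By the sparsification lemma, ETH also excludes time $2^{o(m)}$ for 3-CNFs with $m$ clauses [13].

## 3 Complexity of Enumeration When Existence Is Easy

We first arrange the solutions in a tree, which yields the upper bound and will be used again in Section 4. Until the end of Corollary 9, $\varphi$ is a universal formula, and we fix a linear order on $R$.

**Ears.** Solutions will be built by repeatedly attaching a walk through new worlds.

**Definition 4.** Let $S$ be a submodel or the empty set. An *ear* of $S$ is a walk $v_0v_1\dots v_\ell$ with $\ell\ge1$ such that

- $v_0\in W(S)$ and $(v_0,v_1)\notin S$,
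- $v_1,\dots,v_{\ell-1}$ are pairwise distinct and lie outside $W(S)$, and
- $v_\ell\in W(S)\cup\{v_1,\dots,v_{\ell-1}\}$.

We identify an ear with its edge set $P$, which determines the walk. The ear is *good* if $S\cup P$ satisfies $\varphi$.

For every ear $P$, the set $S\cup P$ is a submodel and $S\cap P=\emptyset$. The ears of $\emptyset$ are exactly the lassos.

Let $T\supsetneq S$ be a submodel. Some edge of $T\setminus S$ starts in $W(S)$: take a walk in $T$ from $r$ that uses an edge outside $S$, and consider its first such edge. Begin with the least edge of $T\setminus S$ that starts in $W(S)$. From each new world, follow its least outgoing edge in $T$, until a world of $W(S)$ or a repeated world is reached. We call the result the *first ear of $T$ over $S$*.

For an ear $P=v_0\dots v_\ell$ of $S$, let $\mathrm{Less}(S,P)$ consist of the edges $e\in R\setminus S$ such that

- $e$ starts in $W(S)$ and $e<(v_0,v_1)$, or
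- $e$ starts in some $v_i$ with $1\le i<\ell$, and $e<(v_i,v_{i+1})$.

This set is disjoint from $S\cup P$. By construction,

$$P\text{ is the first ear of }T\text{ over }S\iff P\subseteq T\ \text{ and }\ T\cap\mathrm{Less}(S,P)=\emptyset. \tag{1}$$

**Definition 5.** The *ear tree* of $(\mathcal M,\varphi)$ has the root $(\emptyset,\emptyset)$. A node $(S,D)$ has one child $(S\cup P,\ D\cup\mathrm{Less}(S,P))$ for every good ear $P$ of $S$ that avoids $D$. We say that the node $(S,D)$ *carries* $S$.

**Lemma 6.** *The non-root nodes of the ear tree carry every solution exactly once, and carry nothing else. The children of the root carry the satisfying lassos. If the children of every node can be listed with delay $d$, then a preorder traversal reaches the next node, or terminates, within $(d+1)\cdot\mathrm{poly}(n)$ steps.*

*Proof.* Every node $(S,D)$ has $S\cap D=\emptyset$. We show by downward induction on $|S|$ that its proper descendants carry exactly the solutions $T$ with $S\subsetneq T$ and $T\cap D=\emptyset$, each once.

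Every set carried by a proper descendant has these properties. Conversely, let $T$ be such a solution, and let $P$ be its first ear over $S$. Then $P$ avoids $D$, and $P$ is good by Observation 3. By (1), the child given by $P$ is the only child $(S',D')$ with $S'\subseteq T$ and $T\cap D'=\emptyset$. Either $T=S'$, or the induction hypothesis applies to this child. In both cases $T$ is carried exactly once.

Applied to the root, this proves the first claim. The second holds because the ears of $\emptyset$ are the lassos.

The tree has depth at most $|R|$. A traversal keeps one suspended listing procedure for each node on the current branch. To reach the next node, it starts or resumes each of them at most once. ∎

A *partial ear* of $S$ is a walk $Q=v_0\dots v_j$ with $j\ge1$, where $v_0\in W(S)$ and $v_1,\dots,v_j$ are distinct worlds outside $W(S)$. Let $\mathrm{Dev}(S,Q)$ be the set of edges outside $S\cup Q$ that start in $W(S)\cup\{v_1,\dots,v_{j-1}\}$. An ear of $S$ begins with $Q$ if and only if it avoids $\mathrm{Dev}(S,Q)$.

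**Lemma 7.** *The good ears of $S$ that avoid $D$ can be listed with polynomial delay and in polynomial space, given an oracle that decides, for a partial ear $Q$, whether $S$ has a good ear avoiding $D\cup\mathrm{Dev}(S,Q)$.*

*Proof.* We search depth-first through the walks that start in $W(S)$ and avoid $S\cup D$, adding one edge at a time. If the extended walk is an ear, we model check it and output it if it is good. Otherwise it is a partial ear, and we continue from it only if the oracle accepts. Every partial ear from which we continue leads to an output, and the depth of the search is at most $|W|$. ∎

**The upper bound.** An algorithm for existence cannot be told to keep a given submodel $S$, so it does not directly find ears of $S$. It does find lassos, and every good ear lies on a satisfying lasso.

**Theorem 8.** *Let $\Phi$ be a class of universal formulas with ∃Submodel$(\Phi)\in\mathrm P$. Then E-Submodels$(\Phi)$ can be solved in polynomial space with $k$th delay $(\min\{k,L\}+1)\cdot\mathrm{poly}(n)$. In particular, the total time is $(N+1)(L+1)\cdot\mathrm{poly}(n)\le(N+1)^2\cdot\mathrm{poly}(n)$.*

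*Proof.* We first list the satisfying lassos with polynomial delay, by applying Lemma 7 with $S=D=\emptyset$. Deleting $\mathrm{Dev}(\emptyset,Q)$ from $\mathcal M$ leaves a total relation. The oracle question asks whether the resulting model has a satisfying lasso, or equivalently a solution. This is an instance of ∃Submodel$(\Phi)$ with the same formula.

Next, let $S$ be a submodel with an ear $P=v_0\dots v_\ell$. Take the lexicographically least shortest walk from $r$ to $v_0$ in $S$. Choose one outgoing edge at each world of $S\cup P$ as follows:

- at the worlds of this walk before $v_0$, the edge of the walk;
- at $v_0,\dots,v_{\ell-1}$, the edge of $P$;
- at every other world, its least outgoing edge in $S$.

The chosen edges that are reachable from $r$ form a lasso $\lambda(S,P)$, which is computable in polynomial time. We have $P\subseteq\lambda(S,P)\subseteq S\cup P$, and so $P=\lambda(S,P)\setminus S$. If $P$ is good, then $\lambda(S,P)$ satisfies $\varphi$ by Observation 3.

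To list the children of a non-root node $(S,D)$, we run through all satisfying lassos $\lambda$ and put $P:=\lambda\setminus S$. We accept $P$ if it is a good ear of $S$ that avoids $D$ and $\lambda=\lambda(S,P)$. This finds every child exactly once, in total time $(L+1)\cdot\mathrm{poly}(n)$ and in polynomial space.

The algorithm has two phases.

1. List the satisfying lassos, and output the first, the third, the fifth, and so on.
2. Traverse the ear tree in preorder, taking the children of the root in the order of the first phase. Output every solution except the odd-numbered lassos.

By Lemma 6, every solution is output exactly once. The first phase has polynomial delay. In the second phase, two consecutive non-root nodes are never both skipped, since they would be consecutive children of the root. Every delay of this phase is therefore $(L+1)\cdot\mathrm{poly}(n)$. At that point $k\ge L/2$ solutions have been output, which gives the stated bound. The traversal stores at most $|R|+1$ procedures, each of polynomial space. ∎

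**Corollary 9.** *For a class $\Phi$ of universal formulas, the following are equivalent.*

1. *∃Submodel$(\Phi)\in\mathrm P$.*
2. *E-Submodels$(\Phi)$ can be solved in polynomial space with $k$th delay $(k+1)\cdot\mathrm{poly}(n)$.*
3. *E-Submodels$(\Phi)$ has an output-polynomial algorithm.*

*Proof.* Theorem 8 shows that the first statement implies the second, and the second clearly implies the third. Given an output-polynomial algorithm, run it for the polynomial time that it is allowed when $N=0$. There is no solution if and only if it halts within this time without output. ∎

Of the logic, these proofs use only Observation 3 and polynomial-time model checking.

**The lower bound.** Adding trivial solutions to a hard instance, as in [4], does not work here. The existence algorithm must also cope with the model from which the padding has been deleted. We need instances with few satisfying lassos, all of them easy to find, where the hard part is to find a compatible pair.

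**Definition 10.** Over the propositions $a,b,p,s,t$, let

$$\delta:=\mathsf{AX}\,p\lor\mathsf{AX}\,\lnot p,\qquad \alpha:=\mathsf{AG}(a\to\mathsf{AX}\,\mathsf{AX}\,\lnot b),\qquad \beta:=\mathsf{AG}(b\to\mathsf{AX}\,\mathsf{AX}\,\lnot a),$$

$$\varphi^*:=\alpha\ \land\ \mathsf{AX}\,\mathsf{AG}\,\delta\ \land\ \mathsf{AX}(\mathsf{AG}\,s\lor\mathsf{AG}\,t)\ \land\ (\delta\lor\beta).$$

The idea is that $\alpha$ alone is easy to satisfy, while $\alpha\land\beta$ is hard. The conjunct $\delta\lor\beta$ demands $\beta$ only of certain submodels that branch at the root.

**Lemma 11.** *∃Submodel$(\varphi^*)\in\mathrm P$.*

*Proof.* It suffices to look for a satisfying lasso. The formula $\delta$ holds at every world of a lasso. Call two consecutive edges $(u,v),(v,w)$ *forbidden* if $u$ is labelled $a$ and $w$ is labelled $b$. A lasso then satisfies $\varphi^*$ if and only if it contains no forbidden pair and, for some $c\in\{s,t\}$, all its edges end in worlds labelled $c$.

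Fix $c$, and start with the set of all edges that end in a world labelled $c$. Repeatedly delete an edge $(u,v)$ if no remaining edge $(v,w)$ forms a non-forbidden pair with it. Let $G$ be the final set. We claim that a lasso as above exists for $c$ if and only if some edge of $G$ starts in $r$.

No edge of such a lasso is ever deleted, which proves one direction. For the other, choose one outgoing edge of $G$ at every world that has one, preferring edges whose target is not labelled $b$. The target of every edge of $G$ has an outgoing edge in $G$. The chosen edges reachable from $r$ therefore form a lasso.

Suppose that $(u,v)$ and $(v,w)$ are chosen and that $u$ is labelled $a$. As $(u,v)\in G$, some edge of $G$ leads from $v$ to a world not labelled $b$. By our preference, $w$ is not labelled $b$. ∎

We now encode a CNF in a model. Each half of the variables gets a chain that first chooses an assignment and then evaluates the clauses.

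**Definition 12.** Let $F$ be a CNF with at least one clause, in which no clause contains a variable twice. Let its variables be partitioned into non-empty sets $X_s$ and $X_t$. The model $\mathcal M(F)$ consists of a root $r$ and two *chains* $K_s$ and $K_t$.

*Stages and lanes.* For $c\in\{s,t\}$, the chain $K_c$ has one *stage* for each variable of $X_c$, followed by one stage for each clause of $F$. It ends in a world $z_c$ with a self-loop.

- The stage of a variable $x$ has two *literal lanes*, $[x]$ and $[\lnot x]$.
- Let $l_1,\dots,l_q$, with $q\ge0$, be the literals of a clause $C$ whose variables lie in $X_c$. The stage of $C$ has the *clause lanes* $[C,1],\dots,[C,q+1]$. The last of them is the *void lane*.

The lane $[C,j]$ *conflicts* with $[l_i]$ for every $i<j$. If $j\le q$, it also conflicts with the lane of the complement of $l_j$.

*Worlds of a lane.* For each conflict there is a world, called a *crossing*, that lies on both lanes involved. Every lane is a walk that begins with a private *start* world. For each of its crossings, in a fixed order, it continues with three worlds: a private world, the crossing, and another private world. These two private worlds are labelled $a$ on literal lanes and $b$ on clause lanes (see Figure 1).

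For every clause $C$ there is also a world $j_C$, its *joint*, which is shared by the two chains. Each of the two void lanes of $C$ is extended at its end by $j_C$ and then by a private *exit* world.

*Connecting the lanes.* A stage with $g$ lanes has *selector* worlds $e_1,\dots,e_g$, where $e_1$ is its *entry*. The world $e_i$ has an edge to the start of the $i$th lane and, if $i<g$, an edge to $e_{i+1}$. The last world of each lane has an edge to the entry of the next stage, or to $z_c$ in the last stage. The root has an edge to the first entry of each chain.

*Remaining labels.* Every world of $K_c$ is labelled $c$, so exactly the joints have both $s$ and $t$. The proposition $p$ labels all start worlds, all worlds labelled $a$, the exit worlds of $K_s$, and the first entry of $K_s$. The root has no labels.

```
literal lane:   ... --> (a) --.              .--> (a) --> ...
                               >  crossing  <
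clause lane:    ... --> (b) --'              '--> (b) --> ...
```

*Figure 1. A crossing. Going from the upper left to the lower right is a forward switch. Going from the lower left to the upper right is a backward switch.*

The model can be constructed in polynomial time. A *switch* is a pair of consecutive edges that enters a crossing on one lane and leaves it on the other. It is *forward* if it enters on the literal lane, and *backward* otherwise. Every submodel $S$ of $\mathcal M(F)$ has the following two properties.

**(P1)** *The formula $\delta$ holds at a world of $S$ if and only if this world has exactly one successor in $S$.* Indeed, the only worlds with more than one successor in $\mathcal M(F)$ are the root, the non-final selectors, the crossings and the joints. Each has two successors, exactly one of which is labelled $p$.

**(P2)** *$S$ satisfies $\alpha$ if and only if it contains no forward switch, and it satisfies $\beta$ if and only if it contains no backward switch.* Indeed, a walk of two edges between a world labelled $a$ and a world labelled $b$, in either direction, has a crossing in the middle.

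Let $I$ be an assignment of $X_c$, and call a literal lane *true* if $I$ satisfies its literal. Each clause stage of $K_c$ has exactly one lane that conflicts with no true lane. It is $[C,j]$ if $l_j$ is the first true literal among $l_1,\dots,l_q$, and it is the void lane if none of them is true.

The *run* $\rho(I)$ goes from $r$ through $K_c$ along the true lanes and these clause lanes, and then loops at $z_c$. It never takes two conflicting lanes. It is therefore a lasso without switches. It contains $j_C$ if and only if $I$ satisfies no literal of $C$.

Let $\gamma$ be the number of crossings. The next lemma is the core of the argument: a lasso can deviate from a run, but doing so closes its cycle without any further choice.

**Lemma 13.** *Let $c\in\{s,t\}$. Consider the lassos of $\mathcal M(F)$ that contain no forward switch and whose non-root worlds are all labelled $c$. There are at most $2^{|X_c|}(\gamma+1)$ of them. Those that contain no backward switch are exactly the runs through $K_c$.*

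*Proof.* Let $\lambda$ be such a lasso and $\pi$ its path from $r$. The path enters $K_c$. It stays there also at joints, because the exit world of the other chain is not labelled $c$. It cannot leave a literal lane at a crossing, since this would be a forward switch. Hence $\pi$ passes through all variable stages, thereby selects an assignment $I$ of $X_c$, and reaches the entry of the first clause stage.

From there, $\pi$ follows clause lanes until its first backward switch, if it has one. Consider a clause lane that $\pi$ traverses completely before any backward switch. Suppose it conflicted with a true lane. Then $\pi$ would visit their crossing twice, and leave it once on each lane. This is impossible in a lasso. The clause lane is therefore the one taken by $\rho(I)$. In particular, $\lambda=\rho(I)$ if there is no backward switch.

Otherwise, let $y$ be the crossing of the first backward switch. It lies on exactly one clause lane, and in all earlier stages $\pi$ agrees with $\rho(I)$. Thus $I$ and $y$ determine $\pi$ up to this switch.

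After the switch, $\pi$ is on a literal lane, which it cannot leave at a crossing. It follows this lane to its end and arrives at the entry of a variable stage or of the first clause stage. It has visited that entry before. Since successors in a lasso are unique, $\pi$ uses no new edges from then on. So $\lambda$ is determined by the pair $(I,y)$, and the bound follows. ∎

**Lemma 14.** *The instance $(\mathcal M(F),\varphi^*)$ has at most $(2^{|X_s|}+2^{|X_t|})(\gamma+1)$ solutions in which the root has one successor. It has a solution in which the root has two successors if and only if $F$ is satisfiable.*

*Proof.* Let $S$ be a solution. By $\mathsf{AX}\,\mathsf{AG}\,\delta$ and (P1), every non-root world has exactly one successor in $S$. The root has no incoming edge. Hence $S$ is the union of one or two lassos, one for each edge of $S$ at the root.

These lassos contain no forward switch, by $\alpha$ and (P2). The first entry of $K_c$ has only the label $c$ among $s$ and $t$. By $\mathsf{AX}(\mathsf{AG}\,s\lor\mathsf{AG}\,t)$, all non-root worlds of the lasso through this entry are therefore labelled $c$. Lemma 13 now gives the first claim.

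Suppose that the root has two successors in $S$. Then $\delta$ fails at the root, so $\beta$ holds. By (P2) and Lemma 13, $S=\rho(I_s)\cup\rho(I_t)$ for assignments $I_s$ of $X_s$ and $I_t$ of $X_t$. The two runs share no joint, since a shared joint would have two successors. Thus every clause has a literal that is satisfied by $I_s$ or by $I_t$.

Conversely, suppose that $I_s\cup I_t$ satisfies $F$. Then the two runs share only the root. Their union contains no switch, and each of its non-root worlds has one successor. All worlds below the first entry of $K_c$ are labelled $c$. The union therefore satisfies every conjunct of $\varphi^*$. ∎

**Theorem 15.** *The problem ∃Submodel$(\varphi^*)$ is in P. Assuming SETH, there is no $\varepsilon>0$ such that E-Submodels$(\varphi^*)$ can be solved in total time $(N+1)^{2-\varepsilon}\cdot\mathrm{poly}(n)$, even on models of out-degree at most two. In particular, assuming SETH, no algorithm has $k$th delay $(k+1)^{1-\varepsilon}\cdot\mathrm{poly}(n)$, and the problem is not in DelP.*

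*Proof.* The first claim is Lemma 11. Suppose that an algorithm has total time at most $(N+1)^{2-\varepsilon}f(n)$ for a polynomial $f$. We may assume that $\varepsilon$ is rational and $0<\varepsilon\le1$.

Let $F$ be a CNF. Remove tautological clauses and repeated literals, and accept if no clause is left. After adding an unused variable if necessary, $F$ has $\nu=2h$ variables. Split them into two halves, construct $\mathcal M(F)$, and put $B:=2^{h+1}(\gamma+1)$. Run the algorithm for $\lceil(B+1)^{2-\varepsilon}f(n)\rceil$ steps.

If it has not halted by then, we have $N>B$, and $F$ is satisfiable by Lemma 14. If it has halted, then by the same lemma $F$ is satisfiable if and only if the root has two successors in one of the outputs.

This decides satisfiability in time

$$2^{(2-\varepsilon)h}\cdot\mathrm{poly}(|F|)=2^{(1-\varepsilon/2)\nu}\cdot\mathrm{poly}(|F|)$$

for every clause width, which contradicts SETH. The statements on delays follow by summing over $k$. ∎

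The theorem has a consequence for proof methods. The two DelP proofs in [9] use the problem ExtSubmodel, which asks whether a given set of deletions can be extended to a solution. For $\varphi^*$ this problem is in P: perform the deletions, repeatedly remove worlds without successors, and apply Lemma 11 if the root survives. Under SETH, tractability of ExtSubmodel therefore does not imply polynomial delay, even for universal formulas. The general criterion behind those proofs [6, Proposition 6] needs partial solutions that can also prescribe edges to be *kept*. This remark concerns the inference only, and does not refute the two statements of [9].

**Existential operators.** The restriction to universal formulas in Theorem 8 cannot be dropped unless P = NP. With a further proposition $q$, let

$$\chi:=\alpha\land\beta\land\mathsf{AG}\,\lnot t,\qquad \psi^*:=\mathsf{EX}\,q\land\mathsf{AX}(q\lor\chi).$$

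**Theorem 16.** *The problem ∃Submodel$(\psi^*)$ is in P, but E-Submodels$(\psi^*)$ has no output-polynomial algorithm unless P = NP.*

*Proof.* A solution exists if and only if the root has a successor labelled $q$. Indeed, every lasso that starts with an edge to such a world is a solution.

Given a CNF $F$, construct $\mathcal M(F)$ with all variables of $F$ in $X_s$ and one unused variable in $X_t$. By (P2) and Lemma 13, the lassos that satisfy $\chi$ are exactly the runs through $K_s$ that contain no joint. As $\chi$ is universal, $(\mathcal M(F),\chi)$ has a solution if and only if $F$ is satisfiable.

Add a new root $r'$, a world $w$ labelled $q$, and the edges $(r',w)$, $(w,w)$ and $(r',r)$. One solution for $\psi^*$ is $\{(r',w),(w,w)\}$. The others consist of all three new edges together with a solution of $(\mathcal M(F),\chi)$. Thus $N=1$ if and only if $F$ is unsatisfiable. An output-polynomial algorithm decides this when it is run for the time that it is allowed for $N=1$. ∎

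## 4 Polynomial Delay on Reducible Models

The lower bound uses cycles that can be entered at several places. We now show that without such cycles every fixed universal formula has polynomial delay. No assumption on the existence problem is needed.

**Definition 17.** An edge $(u,v)$ is a *back edge* if every walk from $r$ to $u$ contains $v$. All other edges are *forward edges*. A model is *reducible* if its forward edges form an acyclic graph.

This is the classical notion for flow graphs [11]. It covers all models whose only cycles are self-loops, as well as the control-flow graphs of programs built from conditionals and while-loops. Back edges can be recognised in polynomial time.

By Lemmas 6 and 7, it suffices to decide whether there is a good ear that avoids a given set of edges. We will show that only few ears have to be tried.

**Profiles.** Let $\Sigma$ be the set of subformulas of $\varphi$, with AF and AG written out. The *type* of a world is the set of formulas of $\Sigma$ that hold there. For $\tau\subseteq\Sigma$, we say that

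- $\theta_1\,\mathsf{AU}\,\theta_2$ is *open* at $\tau$ if $\theta_1\in\tau$ and $\theta_2\notin\tau$;
- $\theta_1\,\mathsf{AR}\,\theta_2$ is *open* at $\tau$ if $\theta_1\notin\tau$ and $\theta_2\in\tau$.

A formula is open at a world if it is open at the type of that world. For a formula $\theta$ of either kind, the semantics can be restated as follows.

**(∗)** *The formula $\theta$ holds at $w$ if and only if, on every path from $w$, the first world at which $\theta$ is not open satisfies $\theta_2$. A path without such a world fails this test for AU and passes it for AR.*

For a set $A$ of propositions and $\tau\subseteq\Sigma$, we define $\tau'=\mathrm{pre}(A,\tau)$ by recursion on subformulas. Constants, literals and Boolean connectors are evaluated as usual, using $A$. We put $\mathsf{AX}\,\theta\in\tau'$ if and only if $\theta\in\tau$. An AU- or AR-formula $\theta$ that is open at $\tau'$ belongs to $\tau'$ if and only if $\theta\in\tau$. If it is not open at $\tau'$, it belongs to $\tau'$ if and only if $\theta_2\in\tau'$.

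A world $w$ whose only successor has type $\tau$ then has type $\mathrm{pre}(\eta(w),\tau)$.

**Definition 18.** Let $u_1\dots u_j$ be a non-empty sequence of worlds and let $\tau\subseteq\Sigma$. Put $\tau_{j+1}:=\tau$ and $\tau_i:=\mathrm{pre}(\eta(u_i),\tau_{i+1})$. The *$\tau$-profile* of the sequence is the pair $(\tau_1,O)$, where $O$ is the set of formulas that are open at all of $\tau_1,\dots,\tau_j$.

For each $\tau$ there are at most $4^{|\Sigma|}$ profiles. The profile of $u_0u_1\dots u_j$ is determined by $\eta(u_0)$ and the profile of $u_1\dots u_j$.

A *thread* of a model is a walk $u\,u_1\dots u_j\,v$ with $j\ge1$ whose inner worlds are pairwise distinct, differ from $r$, $u$ and $v$, and lie on no other edges. We allow $u=v$.

**Lemma 19.** *Let the model $Z'$ arise from the model $Z$ by replacing a thread $u\,u_1\dots u_j\,v$ with a thread $u\,u'_1\dots u'_{j'}\,v$. Let $\tau$ be the type of $v$ in $Z$. If the two sequences of inner worlds have the same $\tau$-profile, then $Z$ satisfies $\varphi$ if and only if $Z'$ does.*

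*Proof.* Call the worlds other than the inner worlds of these threads *outer*. Let $\tau_i$ and $\tau'_i$ be the sets computed from $\tau$ for the two sequences, and let $(\tau_1,O)$ be the common profile. The type of $u_i$ in $Z$ is $\tau_i$. We prove two statements by induction on $\theta\in\Sigma$.

1. At every outer world, $\theta$ has the same truth value in $Z$ and in $Z'$.
2. In $Z'$, the formula $\theta$ holds at $u'_i$ if and only if $\theta\in\tau'_i$.

Statement 2 for $\theta$ follows from statement 1 for $\theta$ and the induction hypothesis, by applying the rules of $\mathrm{pre}$ backwards from $v$. It remains to prove statement 1.

Constants, literals and Boolean connectors are immediate. Let $\theta=\mathsf{AX}\,\theta_1$. The only successor of an outer world that changes is $u_1$, which becomes $u'_1$. The formula $\theta_1$ has the same value at these two worlds, since $\tau_1=\tau'_1$.

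Now let $\theta$ be an AU- or AR-formula. By the induction hypothesis, $\theta_1$ and $\theta_2$ keep their values at outer worlds, and their values on the new thread are given by the sets $\tau'_i$. If $\theta\in O$, then $\theta$ is open at all inner worlds of both threads. Otherwise each thread has a first inner world at which $\theta$ is not open. By the rules of $\mathrm{pre}$, the formula $\theta_2$ holds there if and only if $\theta\in\tau_1$, respectively $\theta\in\tau'_1$. These two conditions coincide.

Exchanging the threads gives a bijection between the paths of $Z$ and of $Z'$ from any outer world. In both cases above, corresponding paths pass or fail the test in (∗) together. This proves statement 1. The lemma follows because the root is outer. ∎

**Links.** Let $\mathcal M$ be reducible, let $S$ be a submodel or the empty set, and let $D\subseteq R$. A *$(u,v)$-link* is a walk $u\,u_1\dots u_j\,v$ with $j\ge0$ such that

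- it avoids $S\cup D$,
- its inner worlds lie outside $W(S)\cup\{v\}$, and
- all its edges, except possibly the last, are forward edges.

The worlds $u,u_1,\dots,u_j$ are distinct, since the forward edges form an acyclic graph.

**Lemma 20.** *The ears of $S$ that avoid $D$ are exactly*

1. *the $(u,v)$-links with $u,v\in W(S)$, and*
2. *the concatenations of a $(u,v)$-link and a $(v,v)$-link, with $u\in W(S)$ and $v\notin W(S)$.*

*Proof.* Consider a walk $w_0\dots w_iw$ with $w_0\in W(S)$ and $w\notin W(S)\cup\{w_1,\dots,w_i\}$. The root reaches $w_0$ inside $W(S)$, and so it reaches $w_i$ without passing through $w$. Hence $(w_i,w)$ is a forward edge.

It follows that all edges of an ear, except possibly the last, are forward edges. An ear that ends in $W(S)$ therefore has the first form. An ear that ends in a repeated world $v\notin W(S)$ splits at its first visit to $v$ into the second form.

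Conversely, a walk of the first form is an ear by definition. In the second form, the observation above shows that the last edge of the first link is also a forward edge. In a topological order of the forward edges, the inner worlds of the first link thus precede $v$, and those of the second link follow $v$. All these worlds are distinct, so the concatenation is an ear. ∎

**Theorem 21.** *Given a reducible model $\mathcal M$ and a universal formula $\varphi$, the solutions can be enumerated with delay $2^{O(|\varphi|)}\cdot\mathrm{poly}(n)$. Assuming ETH, delay $2^{o(|\varphi|)}\cdot\mathrm{poly}(n)$ is impossible on these inputs.*

*Proof.* By Lemmas 6 and 7, it suffices to decide in time $2^{O(|\varphi|)}\cdot\mathrm{poly}(n)$, for given $S$ and $D$, whether $S$ has a good ear that avoids $D$.

Fix $v\in W$ and $\tau\subseteq\Sigma$. Process the worlds $w\notin W(S)\cup\{v\}$ in reverse topological order of the forward edges. For each $w$, compute the $\tau$-profiles of all sequences $u_1\dots u_j$ with $u_1=w$ for which $u_1\dots u_j\,v$ is a link, and store one sequence per profile. Such a sequence consists either of $w$ alone, or of $w$ followed by a sequence for a forward successor of $w$. Its profile is determined by $\eta(w)$ and the profile of the shorter sequence. The stored information therefore suffices.

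For every $u$, this yields one $(u,v)$-link for each $\tau$-profile that occurs on the inner worlds of some $(u,v)$-link. Let $\mathrm{Rep}(u,v)$ collect these links over all $\tau$, together with the link without inner worlds, if it exists. Then $|\mathrm{Rep}(u,v)|\le 8^{|\Sigma|}+1$, and all these sets are computed within the required time.

Suppose that $P$ is a good ear that avoids $D$. By Lemma 20 it consists of one or two links, both ending in the same world $v$. Take one of them that has inner worlds, if there is any. It is a thread of $S\cup P$. Let $\tau$ be the type of $v$ in $S\cup P$, and replace the link with the representative that has the same endpoints and the same $\tau$-profile. By Lemma 20, the result is again an ear that avoids $D$, so the new link is again a thread. By Lemma 19, the new ear is good. Repeat this for the other link, if it exists and has inner worlds.

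Hence, if there is a good ear avoiding $D$, there is one that is built from representatives. There are at most $|W|^2(8^{|\Sigma|}+1)^2$ such ears, and we model check each of them. Since $|\Sigma|=O(|\varphi|)$, the upper bound follows.

For the lower bound we use the reduction for the fragment AG in [9]. It maps a propositional formula $F$ in negation normal form, in polynomial time, to a model whose only cycles are self-loops and a universal formula whose size is linear in that of $F$. This instance has a solution if and only if $F$ is satisfiable. For a 3-CNF with $m$ clauses we obtain $|\varphi|=O(m)$. Waiting for the first output or for termination would then decide 3-SAT in time $2^{o(m)}$, which contradicts ETH. ∎

## 5 Conclusion and outlook

We asked how much of the difficulty of submodel enumeration remains once a single submodel can be found efficiently. For universal CTL, the answer is a total time that is quadratic in the number of solutions, and under SETH one fixed formula requires this exponent. A single existential operator can rule out output-polynomial time unless P = NP. On reducible models, every fixed universal formula has polynomial delay.

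Several questions remain open. Corollary 9 reduces output-polynomial enumeration to the existence of a satisfying lasso, but does not say for which fixed formulas this problem is in P. A classification in the style of [3] would be of interest. Our formula $\varphi^*$ detects branching at the root, and it is false on some lassos. We do not know whether easy existence implies polynomial delay for fixed formulas that express linear-time properties, or for fixed universal formulas that hold on every lasso. Finally, we do not know whether some fixed universal formula has an optimal exponent strictly between one and two.
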